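# Optimal High-Probability Best-of-Both-Worlds Regret for Heavy-Tailed Bandits with Unknown Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits whose losses have $(1+v)$-th raw moments at most $u^{1+v}$. We give one algorithm that, with probability $1-\zeta$, has regret $O\big(u(K\log(K/\zeta))^{\frac{v}{1+v}}T^{\frac1{1+v}}\big)$ against adaptive adversaries. In stochastic environments with sorted gaps $\Delta_i$, its regret is of order $\log T\sum_i u^{1+1/v}\Delta_i^{-1/v}\log(i\log T/\zeta)$. We prove lower bounds matching both rates, including the dependence on the rank $i$. This improves both parts of the best-of-both-worlds theorem of Cheng, Zhou and Ji (2024). The algorithm also tolerates Huber contamination at an *unknown* level $\alpha$, at the optimal additive cost $O(u\alpha^{\frac v{1+v}}T)$. This cost disappears on stochastic instances whose best action is well separated.

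## 1 Introduction

In the multi-armed bandits problem, a learner picks one of $K$ actions in each of $T$ rounds and sees only that action's loss. Its regret compares its total loss with that of the best fixed action. For bounded losses, regret grows like $\log T$ in the stochastic regime and like $\sqrt T$ in the adversarial regime. A *best-of-both-worlds* (BOBW) algorithm attains both rates without being told the regime (Bubeck & Slivkins, 2012; Zimmert & Seldin, 2021).

For heavy-tailed losses, Bubeck et al. (2013) identified the rates $uK^{\frac v{1+v}}T^{\frac1{1+v}}$ and $\sum_i\Psi_i\log T$, where $\Psi_i:=u^{1+1/v}\Delta_i^{-1/v}$. Huang et al. (2022) attained both in expectation under a truncated non-negativity assumption. Cheng et al. (2024) removed that assumption and obtained *high-probability* bounds. Their bounds carry extra logarithmic factors and depend on the smallest gap only. They left the refined gap dependence and adaptive adversaries open, and their separate result for contaminated feedback needs the contamination level as input.

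Zhao et al. (2025) later obtained the optimal *expected* rates without the assumption. Adversarial regret can be negative, however, so a small expectation does not make large regret unlikely. This leaves the following question: *What are the optimal high-probability BOBW rates under heavy tails, and can they be kept when an unknown fraction of the feedback is arbitrary?*

Our contributions are as follows.

- In the adversarial regime, we attain the minimax high-probability regret against adaptive adversaries without knowing the contamination level (Theorem 1). The main tool is a filter that gives each magnitude of loss its own budget.
- In the BOBW setting, we keep this guarantee and obtain stochastic regret of order $\log T\sum_i\Psi_i\log(i\log T/\zeta)$ (Theorem 2). The bound allows several optimal actions and degrades additively under corruption of the means.
- We prove matching lower bounds (Theorem 3). The stochastic one holds gap vector by gap vector, and it applies even to algorithms that promise only $T^{0.99}$ adversarial regret.

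Table 1 compares the results, and Appendix A discusses related work and the origins of the techniques.

**Table 1.** Bounds without contamination or truncated non-negativity. The adversarial column lists the factor multiplying $uK^{\frac v{1+v}}T^{\frac1{1+v}}$. The stochastic column omits $\exp(O(1/v))$ factors.

| Result | Guarantee | Adversarial | Stochastic |
|---|---|---|---|
| Zhao et al. (2025) | expectation only | $1$ | $\log T\sum_i\Psi_i$ |
| Cheng et al. (2024) | probability $1-\zeta$, oblivious | $\log K\log^2T\log^2\frac T\zeta$ | $K\log K\log T\log^3\frac T\zeta\max_i\Psi_i$ |
| **Theorem 2** | probability $1-\zeta$, adaptive | $(\log\frac K\zeta)^{\frac v{1+v}}$ | $\log T\sum_i\Psi_i\log\frac{i\log T}\zeta$ |
| **Theorem 3** (lower bound, large $T$) | probability $1-\zeta$, adaptive | $(\log\frac K\zeta)^{\frac v{1+v}}$ | $\log T\sum_i\Psi_i\log\frac{i\log T}\zeta$ |

## 2 Problem Setup

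The learner knows $K\ge2$, $T\ge\max\{K,3\}$, $u>0$, $v\in(0,1]$ and a failure probability $\zeta\in(0,1/2]$. It does not know the contamination level $\alpha\in[0,1]$. Round $t$ proceeds as follows.

1. The adversary chooses a loss distribution $P_{t,i}$ and an arbitrary distribution $Q_{t,i}$ on $\mathbb R$ for each action $i\in[K]$.
2. The learner draws an action $a_t$ from a distribution $w_t$.
3. The learner observes $X_t\sim(1-\alpha)P_{t,a_t}+\alpha Q_{t,a_t}$.

**Assumption 1.** For all $t$ and $i$, $\mathbb E_{\ell\sim P_{t,i}}|\ell|^{1+v}\le u^{1+v}$.

Let $\mu_{t,i}\in[-u,u]$ be the mean of $P_{t,i}$. The regret is
$$R_T:=\max_{i\in[K]}\sum_{t=1}^T(\mu_{t,a_t}-\mu_{t,i}).$$

We consider two regimes.

- **Adversarial regime.** An *adaptive* adversary may use the entire past. An *oblivious* one fixes all distributions in advance.
- **(Corrupted) stochastic regime.** Fix gaps $0=\Delta_1\le\dots\le\Delta_K\le2u$, with labels unknown to the learner. The corruption is
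$$C:=\sum_{t=1}^T\max_{i,j}\big|(\mu_{t,i}-\mu_{t,j})-(\Delta_i-\Delta_j)\big|.$$
A stochastic instance with these gaps has $C=0$.

The BOBW setting of Cheng et al. (2024) is the case of an oblivious adversary with $\alpha=0$.

**Additional notation.** Let $p=1+v$ and $q=1+1/v$, so that $1/p+1/q=1$ and $q\ge2$. Write $[x]_M=\max\{-M,\min\{x,M\}\}$ and
$$\gamma=\alpha^{1/q},\qquad\Lambda_0=\log(16K/\zeta),\qquad B=u(K\Lambda_0)^{1/q}T^{1/p}.$$
The expectation $\mathbb E_t$ conditions on everything before $a_t$ is drawn. The notation $O(\cdot)$ hides only absolute constants, which we have not optimized. In all algorithms and proofs we rescale so that $u=1$.

## 3 High-probability Optimal Regret in the Adversarial Regime

### 3.1 Technical Challenges and Insights

The first difficulty is that importance-weighted estimates must be clipped, which biases the estimates of rarely played actions. Following Zhao et al. (2025), we offset this bias with a bonus. We size the bonus by an exponential moment, so that it also controls deviations.

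The second difficulty is that the right clipping level under contamination, $\alpha^{-1/p}$, is unknown. We cut each observation into layers at the levels $M_j=2^{j/v}$. Clean data put expected mass $O(2^{-j})$ per round into layer $j$, so over $n$ rounds we give that layer a budget of $9n2^{-j}$. Below $\alpha^{-1/p}$, outliers are too rare to exhaust a budget. Above it, the budgets sum to $O(\gamma n)$. The output is therefore close to what clipping at the unknown level would give.

> **Filter$(n,s,\Lambda)$**
>
> Set $\bar j=\max\{0,\lfloor\log_2(n/(s\Lambda))\rfloor\}$ and $D_1=\dots=D_{\bar j}=0$. On input $(x,\omega)$:
> 1. Let $x'=[x]_{s\omega}$.
> 2. For $1\le j\le\bar j$, add $(\min\{|x'|,M_j\}-M_{j-1})_+/\omega$ to $D_j$.
> 3. Let $\kappa\in\{0,\dots,\bar j\}$ be the largest integer with $D_j\le9n2^{-j}$ for all $1\le j\le\kappa$.
> 4. Return $[x']_{M_\kappa}$.

### 3.2 Algorithm Overview and Regret Guarantee

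Algorithm 1 runs exponential weights with one filter per action. An extra filter, numbered $0$, limits the effect of outliers on the learner's own loss.

> **Algorithm 1: Filtered exponential weights**
>
> Set $s=B/\Lambda_0$ and $W_{1,i}=1$. Start copies $0,\dots,K$ of Filter$(T,s,\Lambda_0)$. In each round $t$:
> 1. Play $a_t\sim w_t$, where $w_{t,i}\propto W_{t,i}$.
> 2. Feed $(X_t,1)$ to filter $0$ and $(\mathbb I\{a_t=i\}X_t,w_{t,i})$ to each filter $i\in[K]$.
> 3. Of the outputs of filters $0$ and $a_t$, let $y_t$ be the one with smaller absolute value.
> 4. Set $\widehat\ell_{t,i}=\mathbb I\{a_t=i\}y_t/w_{t,i}$ and $b_{t,i}=\min\{2,\frac2s(sw_{t,i})^{-v}\}$.
> 5. Set $W_{t+1,i}=W_{t,i}\exp(b_{t,i}-\widehat\ell_{t,i}/s)$.

**Theorem 1.** *For every $\alpha$ and every adaptive adversary, with probability at least $1-\zeta/4$, the regret of Algorithm 1 over at most $T$ rounds is at most $37B+1013\,u\alpha^{\frac v{1+v}}T$.*

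The proof is in Appendix B.

## 4 High-probability Optimal Regrets in the Best-of-Both-Worlds Setting

We state the main result, then describe the algorithm and outline its analysis. The full proof is in Appendix C.

**Theorem 2.** *Let $c_1=2^{21}$. For every $\alpha$ and every adaptive adversary, Algorithm 2 has the following guarantees.*

*(a) With probability at least $1-\zeta$,*
$$R_T=O\Big(u\big(K\log(K/\zeta)\big)^{\frac v{1+v}}T^{\frac1{1+v}}+u\alpha^{\frac v{1+v}}T\Big).$$

*(b) For every fixed gap vector, with probability at least $1-\zeta$,*
$$R_T=O\Big(\log T\sum_{i:\Delta_i>0}\frac{(c_1u)^{1+1/v}}{\Delta_i^{1/v}}\log\frac{i\log T}\zeta+C+u\alpha^{\frac v{1+v}}T\Big).$$
*The last term can be deleted when $\Delta_2\ge c_1u\alpha^{\frac v{1+v}}$ and $C\le B$.*

*Remark 1.* Adding Laplace noise of scale $1/\epsilon\ge1$ to losses in $[0,1]$ gives $v=1$ and $u=O(1/\epsilon)$. Theorem 2 therefore also sharpens the BOBW guarantee of Cheng et al. (2024) under pure local differential privacy.

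### 4.1 Algorithm Overview

The algorithm uses epochs of doubling length and a fixed sampling distribution in each. It estimates each action's loss to an accuracy proportional to its estimated gap, subject to a common floor $\theta_h$. Actions with smaller estimated gaps cost more to monitor, so they receive a larger share of the failure probability. The algorithm switches to Algorithm 1 only when its confidence bounds show an excess loss of order $B$.

> **Algorithm 2: Ranked epochs with a switch**
>
> Set $\rho=2^{-12}$, $H=\lceil\log_2(T+1)\rceil$, $n_h=2^{h-1}$ and $\Lambda_h(k)=2\log(8k(H-h+1)/\zeta)$. Initialize $d_{0,i}=0$ and $Z=0$. For $h=1,\dots,H$:
>
> 1. Sort the actions by increasing $d_{h-1,i}$, breaking ties arbitrarily. Let $k_{h,i}$ be the rank of $i$, and let $\Lambda_{h,i}=\Lambda_h(k_{h,i})$.
> 2. Choose $\theta_h>0$ so that the following weights sum to one:
> $$\varepsilon_{h,i}=\max\{\rho d_{h-1,i},\theta_h\},\qquad w_{h,i}=\frac{\Lambda_{h,i}}{n_h}\Big(\frac{18}{\varepsilon_{h,i}}\Big)^q.$$
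> 3. For each $i$, start a new Filter$\big(n_h,\ n_h\varepsilon_{h,i}/(18\Lambda_{h,i}),\ \Lambda_{h,i}\big)$.
> 4. In each of the next $n_h$ rounds $t\le T$:
>    - Play $a_t\sim w_h$ and feed $(\mathbb I\{a_t=i\}X_t,w_{h,i})$ to each filter $i$.
>    - Let $\widehat L_{t,i}$ be the sum of filter $i$'s outputs in this epoch, divided by $w_{h,i}$. Set
>    $$\underline L_{t,i}=\widehat L_{t,i}-n_h\varepsilon_{h,i},\quad U_t=\min_j(\widehat L_{t,j}+n_h\varepsilon_{h,j}),\quad\chi_t=(\langle w_h,\underline L_t\rangle-U_t)_+.$$
>    - If $Z+\chi_t>2^{24}B$, run Algorithm 1 for all remaining rounds.
> 5. After the epoch's last round $t$, add $\chi_t$ to $Z$ and set $d_{h,i}=(\underline L_{t,i}-U_t)_+/n_h$.

The action attaining $U_t$ has $d_{h,i}=0$. Hence the sum in Step 2 decreases continuously from $\infty$ to $0$ as $\theta_h$ grows, and $\theta_h$ is well defined.

### 4.2 Analysis Sketch

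**Stochastic regime.** An action whose radius $\varepsilon_{h,i}$ is at least a constant times its gap costs about $\Psi_i\Lambda_{h,i}$ in epoch $h$. Actions ranked far too late account for at most half of the epoch's regret, so estimated ranks can be replaced by true ones. A radius can be too small only after corruption, contamination or a sharp drop of the floor. We charge such a drop to the regret of the preceding epoch, which gives a contracting recursion.

**Adversarial regime.** An action is monitored coarsely only if it did badly in the preceding epoch. The lead gained over it then covers the estimation error now, and these terms telescope.

## 5 Regret Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\alpha=0$ and $\zeta\le1/200$. Suppose an algorithm satisfies $\mathbb P(R_T>\bar B)\le\zeta$ against every adaptive adversary.*

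*(a) We have $\bar B\ge cu\min\big\{T,\ (K\log(K/\zeta))^{\frac v{1+v}}T^{\frac1{1+v}}\big\}$.*

*(b) Let $\bar B\ge u$ and $0=\Delta_1<\Delta_2\le\dots\le\Delta_K\le u/2$. Suppose $J:=\lfloor\log_3(T\Delta_2/(3\bar B))\rfloor\ge1$. On some stochastic instance with these gaps, with probability at least $1/2$,*
$$R_T\ge cJ\sum_{i=2}^K\frac{(u/2)^{1+1/v}}{\Delta_i^{1/v}}\log\frac{iJ}\zeta.$$

*A guarantee against oblivious adversaries suffices for (a) when $\zeta\le1/K$, and for (b) when $\zeta\le1/(KJ)$.*

The proof is in Appendix D.

*Remark 2.* If $\bar B\le uT^{1-a}$ and $\Delta_2\ge uT^{-a/2}$ for a fixed $a>0$, then $J\ge\frac a2\log_3T-2$. For large $T$, part (b) then matches Theorem 2(b) up to a factor depending only on $v$ and $a$. In particular, no algorithm with $O(\log T)$ expected stochastic regret, including that of Zhao et al. (2025), can satisfy Theorem 2(a) for $\zeta\le1/200$.

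*Remark 3.* The contamination term in Theorem 2(a) has the optimal order. Cheng et al. (2024, Theorem 4) show that expected regret $\Omega(u\alpha^{\frac v{1+v}}T)$ is unavoidable even when $\alpha$ is known.

## 6 Conclusion

We determined the high-probability BOBW rates for heavy-tailed bandits against adaptive adversaries, and attained them without knowing the contamination level. For oblivious adversaries, our bounds match when $\zeta\le1/(K\log T)$, and we do not settle larger $\zeta$. The stochastic bounds leave a factor $\exp(O(1/v))$ undetermined. It also remains open whether the sublinear dependence on $C$ that Zhao et al. (2025) obtain in expectation is possible with high probability.

# A Related Work

**Heavy tails and contamination.** The closest works are Cheng et al. (2024) and Zhao et al. (2025). Basu et al. (2022) and Agrawal et al. (2024) treat contaminated stochastic bandits. Adaptation to unknown $(u,v)$ is a separate problem (Chen et al., 2024; Genalti & Metelli, 2026). The bonus in Algorithm 1 combines the roles it has in EXP3.P (Auer et al., 2002) and in Zhao et al. (2025). The exponential-moment argument follows Catoni (2012).

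**Switching and epoch-based algorithms.** Switching to an adversarial algorithm is due to Bubeck & Slivkins (2012). Auer & Chiang (2016) use a cumulative-loss test and pay for coarse monitoring with earlier negative regret. Re-estimating gaps in each epoch comes from Gupta et al. (2019), and Hu & Chen (2025) use fixed epoch lengths to obtain an additive corruption term. Our sampling rule is a form of inverse-gap weighting (Abe & Long, 1999). To these ideas we add the layered filter, the rank-dependent confidence levels and the analysis of the floor.

**Lower bounds.** For bounded losses, Gerchinovitz & Lattimore (2016) prove the $\sqrt{KT\log(1/\zeta)}$ lower bound. Bacchiocchi et al. (2026) obtain the additional $\log K$ with an adaptive adversary that withdraws an action's advantage after a quota of plays. Theorem 3(a) is the heavy-tailed counterpart.

Auer & Chiang (2016) use geometric windows and a similar withdrawal to show that essentially $\log^2T$ stochastic regret is necessary at polynomially small $\zeta$. Lee et al. (2021) prove a version for linear bandits. We combine the windows of Auer & Chiang with a sparse-mixture argument in the style of Ingster (1997) to obtain the factor $\log(iJ/\zeta)$.

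# B Omitted Details in Section 3

## B.1 Properties of the Filter

Consider Filter$(n,s,\Lambda)$ with $\Lambda\ge1$, run for at most $n$ rounds. Assume that, given the past, $\omega_t\in(0,1]$ is fixed and the input $x_t$ is drawn from $(1-\alpha)P_t+\alpha Q_t$ with probability $\omega_t$ and is $0$ otherwise. Here $P_t$ satisfies Assumption 1 and has mean $\mu_t$. Every filter in our algorithms has this form. For filter $0$, take $P_t=\sum_iw_{t,i}P_{t,i}$ and define $Q_t$ likewise.

Let $y_t$ be the output, and let $j^\circ$ be the largest $j\in\{0,\dots,\bar j\}$ with $\gamma2^j\le1$. Define
$$M^\circ=M_{j^\circ},\qquad y_t^\circ=[x_t']_{M^\circ},\qquad\xi_t=\frac{y_t^\circ}{s\omega_t}\in[-1,1],\qquad\nu=6\Big(\frac{s\Lambda}n+\gamma\Big).$$

**Lemma 1.**

*(a) Always, $\sum_t(|y_t|-M^\circ)_+/\omega_t\le18\gamma n$.*

*(b) With probability at least $1-e^{-\Lambda}$, we have $\kappa\ge j^\circ$ in every round. On this event, $|y_t-y_t^\circ|=(|y_t|-M^\circ)_+$.*

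*(c) $\mathbb E_te^{\pm\xi_t}\le1+\big(\pm\mu_t+\nu+2(s\omega_t)^{-v}\big)/s$.*

*Proof.* (a) If $j^\circ=\bar j$, the sum is zero. Otherwise $2^{-j^\circ}<2\gamma$. The $t$-th summand is the total increment in round $t$ of the counters $D_j$ with $j^\circ<j\le\kappa$. The increments of $D_j$ over rounds with $\kappa\ge j$ sum to at most $9n2^{-j}$. Summing over $j>j^\circ$ gives at most $9n2^{-j^\circ}\le18\gamma n$.

For the other parts, let $Y=[X]_{M^\circ}$ with $X\sim(1-\alpha)P_t+\alpha Q_t$. Since $\alpha(M^\circ)^p=(\gamma2^{j^\circ})^q\le1$,
$$\mathbb E|Y|^p\le2,\qquad|\mathbb EY-\mu_t|\le(M^\circ)^{-v}+2\alpha M^\circ\le3\cdot2^{-j^\circ}\le\nu.\tag{1}$$

(b) For $1\le j\le j^\circ$, an increment $z$ of $D_j$ lies in $[0,s]$ and satisfies
$$\mathbb E_tz\le\mathbb E(|Y|-M_{j-1})_+\le2M_{j-1}^{-v}=4\cdot2^{-j}.$$
Hence $\mathbb E_te^{z/s}\le1+(e-1)\mathbb E_tz/s\le\exp(7\cdot2^{-j}/s)$. By Lemma 9(a), the probability that $D_j$ ever exceeds $9n2^{-j}$ is at most
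$$\exp(-2n2^{-j}/s)\le\exp(-2\Lambda2^{\bar j-j}).$$
These probabilities sum to at most $1/(e^{2\Lambda}-1)\le e^{-\Lambda}$.

(c) For every real $z$, we have $e^{[z]_1}\le1+z+|z|^p$. For $|z|\le1$ this follows from $e^z\le1+z+z^2$. For $z>1$ the right side exceeds $3$, and for $z<-1$ it is at least $1$.

Now $\xi_t=[z]_1$ with $z=[x_t]_{M^\circ}/(s\omega_t)$. We have $\mathbb E_tz=\mathbb EY/s$ and $\mathbb E_t|z|^p\le\frac2s(s\omega_t)^{-v}$. Apply the inequality to $\pm z$ and use (1). ∎

## B.2 Proof of Theorem 1

We may assume $B\le T$, since regret is at most $2T$. Then $s\ge1$. All filters share $M^\circ$ and $\nu=6(B/T+\gamma)$. Write $y^\circ_{t,i}$ and $\xi_{t,i}$ for the quantities of filter $i$.

**Step 1: Comparison with ideal clipping.** Suppose the event of Lemma 1(b) holds for all $K+1$ filters. Then $\eta_t:=|y_t-y^\circ_{t,a_t}|$ equals $(|y_t|-M^\circ)_+$. Since $|y_t|$ is at most the absolute output of both filter $0$ and filter $a_t$, Lemma 1(a) gives
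$$\sum_t\eta_t\le18\gamma T,\qquad\sum_t|\widehat\ell_{t,i}-s\xi_{t,i}|\le18\gamma T\quad\text{for all }i.\tag{2}$$

**Step 2: The comparator.** We have $\mathbb E_te^{\xi_{t,i}}\le\exp(b_{t,i}+(\mu_{t,i}+\nu)/s)$. If $b_{t,i}<2$, this follows from Lemma 1(c). If $b_{t,i}=2$, it follows from $\xi_{t,i}\le1$ and $\mu_{t,i}/s\ge-1$. By Lemma 9(a) and (2), outside an event of probability $Ke^{-\Lambda_0}$,
$$\sum_t(\widehat\ell_{t,i}-sb_{t,i})\le\sum_t\mu_{t,i}+T\nu+B+18\gamma T\quad\text{for all }i.\tag{3}$$

**Step 3: The learner.** Let
$$\Gamma_t=\sum_iw_{t,i}e^{b_{t,i}-\widehat\ell_{t,i}/s},\qquad\Gamma_t^\circ=\sum_iw_{t,i}e^{b_{t,i}-\xi_{t,i}}.$$
Both are at least $e^{-1}$, and they differ by at most $e^3\eta_t/s$. Thus $\log\Gamma_t\le\log\Gamma_t^\circ+e^4\eta_t/s$.

For $b\in[0,2]$ and $|\xi|\le1$, we have $e^{b-\xi}\le e^{-\xi}+9b$. Also $\sum_iw_{t,i}(sw_{t,i})^{-v}\le(K/s)^v=B/T$. Lemma 1(c) therefore gives
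$$\mathbb E_t\Gamma_t^\circ\le\exp\big((-\langle w_t,\mu_t\rangle+\nu+20B/T)/s\big).$$
By Lemma 9(a) and (2), outside an event of probability $e^{-\Lambda_0}$,
$$s\sum_t\log\Gamma_t\le-\sum_t\langle w_t,\mu_t\rangle+T\nu+21B+18e^4\gamma T.\tag{4}$$

**Step 4: Putting things together.** The product of the $\Gamma_t$ is the final total weight divided by $K$. Since $s\log K\le B$, for every $i$ we have
$$s\sum_t\log\Gamma_t\ge-B-\sum_t(\widehat\ell_{t,i}-sb_{t,i}).$$
With (3) and (4), this yields
$$\sum_t(\langle w_t,\mu_t\rangle-\mu_{t,i})\le23B+2T\nu+18(1+e^4)\gamma T\le35B+1013\gamma T.$$
Lemma 9(b) adds at most $2B$. The total failure probability is at most $(2K+3)e^{-\Lambda_0}\le\zeta/4$. ∎

# C Omitted Details in Section 4

Let $t_{\rm sw}$ be the round in which the switch occurs, or $T$ if there is none. Sums over $h$ range over the epochs that are started. For $t\le t_{\rm sw}$, let $L_{t,i}$ be the sum of $\mu_{\tau,i}$ over the rounds $\tau\le t$ of the current epoch.

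## C.1 Concentration Results

**Lemma 2.** *With probability at least $1-\zeta/4$, for every epoch $h$, every round $t\le t_{\rm sw}$ in it and every $i$,*
$$|\widehat L_{t,i}-L_{t,i}|\le n_h(\varepsilon_{h,i}/2+24\gamma).\tag{5}$$

*Proof.* Condition on the start of the epoch and drop the indices $h,i$. The filter parameters satisfy $s\Lambda=n\varepsilon/18$ and $(sw)^{-v}=\varepsilon/18$. By Lemmas 1(c) and 9(a), outside an event of probability $2e^{-\Lambda}$, every partial sum of $y_t^\circ/w-\mu_t$ has absolute value at most
$$s\Lambda+n\nu+2n(sw)^{-v}=n(\varepsilon/2+6\gamma).$$
By Lemma 1(a,b), replacing $y_t^\circ$ by $y_t$ adds at most $18\gamma n$, outside a further event of probability $e^{-\Lambda}$. The ranks form a permutation, so the total failure probability is at most
$$3\sum_{h,k}e^{-\Lambda_h(k)}\le3(\zeta/8)^2(\pi^2/6)^2\le\zeta/4.\qquad∎$$

We assume (5) for the rest of this appendix.

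**Lemma 3.** *Let $B_h=18(K\Lambda_h(K))^{1/q}n_h^{1/p}$. Then:*

*(a) $\sum_{k'\le k}\Lambda_h(k')\ge k\Lambda_h(k)/2$.*

*(b) $w_{h,i}\le2/k_{h,i}$.*

*(c) $n_h\theta_h\le n_h\langle w_h,\varepsilon_h\rangle\le B_h$, and $\sum_hB_h\le162B$.*

*Proof.* Part (a) follows from $k!\ge(k/e)^k$ and $\Lambda_h(k)\ge4$. Radii are nondecreasing in rank, so (a) shows that the first $k_{h,i}$ actions have total weight at least $k_{h,i}w_{h,i}/2$. This gives (b).

The first claim in (c) follows from $\varepsilon_{h,i}=18(\Lambda_{h,i}/(n_hw_{h,i}))^{1/q}$ and $\sum_iw_{h,i}^{1/p}\le K^{1/q}$. With $m=H-h$, we have $\Lambda_h(K)\le2(m+1)\Lambda_0$ and $n_h\le T2^{-m}$. By Cauchy–Schwarz,
$$\sum_hB_h\le18B\sum_{m\ge0}\sqrt{2(m+1)}\,2^{-m/2}\le18\sqrt2\,(1-2^{-1/2})^{-3/2}B\le162B.\qquad∎$$

## C.2 Logarithmic Regret in the Stochastic Regime

If all gaps vanish, then $R_T\le C$. Assume otherwise, and define
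$$r_h=\langle w_h,\Delta\rangle,\qquad S=4(72/\rho)^q\sum_{i:\Delta_i>0}\Delta_i^{1-q}\log(8iH/\zeta),\qquad G_h=\min\{2S,4B_h/\rho\}.$$
Call action $i$ *resolved* in epoch $h$ if $\varepsilon_{h,i}\ge\rho\Delta_i/4$. Let $\delta_h$ be the largest gap of an unresolved action, or $0$ if there is none.

**Lemma 4.** $n_hr_h\le G_h+2n_h\delta_h$.

*Proof.* Unresolved actions contribute at most $n_h\delta_h$ to $n_hr_h$. By Lemma 3(c), resolved actions contribute at most $4B_h/\rho$. It remains to prove the bound with $2S$.

Suppose action $i\ge2$ has rank $k>8i^2$. Consider the actions with rank at most $k$ and label at least $i$. Each has radius at most $\varepsilon_{h,i}$ and gap at least $\Delta_i$. By Lemma 3(a), their values $\Lambda_{h,j}$ sum to at least $(k/2-i)\Lambda_h(k)\ge k\Lambda_h(k)/4$. Hence $r_h\ge kw_{h,i}\Delta_i/4$, so $w_{h,i}\Delta_i\le r_h/(2i^2)$. Together, such actions $i$ contribute at most $n_hr_h/2$.

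Every other action with a positive gap has $\Lambda_{h,i}\le4\log(8iH/\zeta)$. The resolved ones among them contribute at most $S$. Thus $n_hr_h\le n_hr_h/2+S+n_h\delta_h$. ∎

Let $C_h$ be the part of $C$ from epoch $h$, with $C_0=0$. Put $\sigma_h=48\gamma+C_h/n_h$ for $h\ge1$, and $\sigma_0=0$. For a completed epoch, (5) gives
$$\Delta_i-2\varepsilon_{h,i}-2\varepsilon_{h,1}-\sigma_h\le d_{h,i}\le\Delta_i+\sigma_h.\tag{6}$$
The upper bound for epoch $h-1$ gives $\varepsilon_{h,i}\le\theta_h+\rho(\Delta_i+\sigma_{h-1})$. Substituting this into the lower bound,
$$d_{h,i}\ge\tfrac34\Delta_i-4\theta_h-\sigma_h-\sigma_{h-1}.\tag{7}$$

**Lemma 5.** *If $\theta_{h+1}\le\theta_h/8$, then $\theta_h\le16\rho(r_h+\sigma_h)$.*

*Proof.* Let $F=\{i:\varepsilon_{h+1,i}\le\theta_h/8\}$ and $m=|F|\ge1$. The weight of $F$ in epoch $h+1$ is at most one. By Lemma 3(a) and $n_{h+1}=2n_h$,
$$\frac{m\Lambda_{h+1}(m)}{n_h}\Big(\frac{18}{\theta_h}\Big)^q\le4\cdot8^{-q}\le\frac1{16}.$$
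Also $\Lambda_h(8m)\le\Lambda_{h+1}(m)+2\log16\le3\Lambda_{h+1}(m)$. So in epoch $h$, the members of $F$ with rank at most $8m$ have total weight at most $3/16$. By Lemma 3(b), the other members have total weight at most $1/4$.

The complement of $F$ therefore has weight at least $1/2$ in epoch $h$. Each $i\notin F$ satisfies
$$\theta_h/8<\varepsilon_{h+1,i}=\rho d_{h,i}\le\rho(\Delta_i+\sigma_h).$$
Multiply by $w_{h,i}$ and sum over $i\notin F$. ∎

Define $\gamma'=0$ if $\Delta_2\ge c_1\gamma$, and $\gamma'=\gamma$ otherwise.

**Lemma 6.** $\delta_{h+1}\le r_h/8+8(C_h/n_h+C_{h-1}/n_{h-1})+384\gamma'$.

*Proof.* Let $i$ be unresolved in epoch $h+1$. Then $d_{h,i}<\Delta_i/4$ and $\theta_{h+1}<\rho\Delta_i/4$. By (7), either $\Delta_i\le4(\sigma_h+\sigma_{h-1})$ or $\Delta_i\le16\theta_h$.

In the second case, $\theta_{h+1}<4\rho\theta_h\le\theta_h/8$, and Lemma 5 gives $\Delta_i\le(r_h+\sigma_h)/16$. So in both cases,
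$$\Delta_i\le r_h/16+4(C_h/n_h+C_{h-1}/n_{h-1})+384\gamma.$$
If $\Delta_2\ge c_1\gamma$, the last term is at most $\Delta_i/2$ and can be moved to the left. ∎

**Lemma 7.** *In every round $t\le t_{\rm sw}$ of epoch $h$, $\chi_t\le n_h(2r_h+\delta_h+48\gamma')+C_h$.*

*Proof.* Let $j$ attain $U_t$. Then $\underline L_{t,j}-U_t<0$. For $i\ne j$, (5) gives
$$\underline L_{t,i}-U_t\le n_h\Delta_i+C_h+n_h(48\gamma-\varepsilon_{h,j}/2).$$
It suffices to show that $48\gamma-\varepsilon_{h,j}/2\le\Delta_i+\delta_h+48\gamma'$, and then average over $i\sim w_h$. This is immediate if $\gamma'=\gamma$. Otherwise $\Delta_2\ge c_1\gamma$, and there are three cases.

- If $i\ne1$, then $48\gamma\le\Delta_i$.
- If $i=1$ and $j$ is unresolved, then $48\gamma\le\Delta_j\le\delta_h$.
- If $i=1$ and $j$ is resolved, then $\varepsilon_{h,j}/2\ge\rho\Delta_2/8\ge64\gamma$. ∎

**Proof of Theorem 2(b).** Let $\mathcal R=\sum_hn_hr_h$, $\mathcal D=\sum_hn_h\delta_h$ and $G=\sum_hG_h$. We have $\sum_hn_h\le2T$ and $\delta_1\le2$. Lemmas 4 and 6 give
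$$\mathcal R\le G+2\mathcal D,\qquad\mathcal D\le2+\mathcal R/4+48C+768\gamma'T.$$
Consequently,
$$\mathcal D\le G/2+4+96C+1536\gamma'T.\tag{8}$$
Note that $G\le2HS$ and $S\ge\log(4/\zeta)\ge1$. By Lemma 9(c), outside an event of probability $\zeta/4$, the regret through round $t_{\rm sw}$ is at most
$$2\mathcal R+2\log(4/\zeta)+C=O(HS+C+\gamma'T).\tag{9}$$

Suppose the switch occurs. Lemma 7 and (8) give
$$2^{24}B<2\mathcal R+\mathcal D+C+96\gamma'T\le4.5G+20+481C+7776\gamma'T.$$
Since $G\le2^{14}\cdot162B$ and $B\ge1$, we have $4.5G+20\le1.2\cdot10^7B$. Hence $B<C+\gamma'T$. By Theorem 1, the remaining rounds add $O(C+\gamma T)$, outside an event of probability $\zeta/4$.

If $\gamma'=0$ and $C\le B$, the inequality $B<C+\gamma'T$ is impossible. Then no switch occurs, and (9) bounds the whole regret. Finally, $H=O(\log T)$ and $72/\rho\le c_1$, so $HS$ has the stated order. ∎

## C.3 Optimal Worst-case Regret in the Adversarial Regime

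**Proof of Theorem 2(a).** Again assume $B\le T$. Fix an action $i$ and split the rounds $1,\dots,t_{\rm sw}-1$ by epoch. Let $t$ be the last of these rounds in epoch $h$. By (5) and Lemma 3(c),
$$\langle w_h,L_t\rangle-L_{t,i}\le\chi_t+(U_t-\underline L_{t,i})+2B_h+48\gamma n_h.\tag{10}$$

The positive part of $U_t-\underline L_{t,i}$ is at most
$$2n_h\varepsilon_{h,i}\le2B_h+2\rho n_hd_{h-1,i}\le2B_h+n_{h-1}d_{h-1,i}.$$
Its negative part equals $n_hd_{h,i}$ whenever $t$ completes the epoch. This holds for every piece except possibly the last. The terms involving $d$ therefore telescope to at most zero.

No switch occurred before round $t_{\rm sw}$, so the terms $\chi_t$ in (10) sum to at most $2^{24}B$. The sum of (10) over epochs is thus at most $(2^{24}+648)B+96\gamma T$, simultaneously for all $i$.

Lemma 9(b) adds $2B$, round $t_{\rm sw}$ adds at most $2$, and Theorem 1 covers the remaining rounds. The total is $O(B+\gamma T)$, with failure probability less than $\zeta$. ∎

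# D Omitted Details in Section 5

For $\Delta\in(0,1/2]$, put $\lambda=(2\Delta)^q$. Let $P^+_\Delta$ give probabilities $3\lambda/4$, $\lambda/4$ and $1-\lambda$ to the values $\lambda^{-1/p}$, $-\lambda^{-1/p}$ and $0$. Let $P^-_\Delta$ be its reflection. Both have $p$-th absolute moment one, and their means are $\pm\Delta$. Under $P^+_\Delta$, the ratio $f=dP^-_\Delta/dP^+_\Delta$ satisfies
$$\mathbb Ef^2=\mathbb Ef^{-1}=1+4\lambda/3.\tag{11}$$

## D.1 Hiding a Sparse Set of Changes

Consider $N$ independent *tapes*. Tape $z$ holds $m_z$ independent samples from a pair $P^\pm$ with parameter $\lambda_z$. Under $\mathbb P_{\mathcal A}$, the tapes in $\mathcal A\subseteq[N]$ use $P^-$ and the others use $P^+$. Let $\mathcal N\subseteq[N]$ be any function of the tapes and an independent seed whose law does not depend on $\mathcal A$.

**Lemma 8.** *There is an absolute constant $c_0>0$ with the following property. Let $\zeta\le1/200$, and let $(m_z-1)\lambda_z\le c_0\log(N/\zeta)$ for all $z$. Suppose $\mathbb P_{\mathcal A}(\mathcal N\cap\mathcal A\ne\emptyset)\le\zeta$ whenever $|\mathcal A|\le\max\{1,N/16\}$. Then*
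$$\mathbb P_\emptyset(|\mathcal N|\ge N/2)\le1/4.$$
*If $N\le1/\zeta$, the hypothesis is needed only for singletons.*

*Proof.* Let $f_z$ be the likelihood ratio of the whole tape $z$. By (11), both $\mathbb E_\emptyset f_z^2$ and $\mathbb E_\emptyset f_z^{-1}$ are at most $V:=3(N/\zeta)^{2c_0}$. Set $N_0=200^{12}$. Since $3/200<1/64$, we can fix $c_0\in(0,1/48]$ with $3N_0^{2c_0}200^{4c_0-1}\le1/64$.

**Case 1: $N\le N_0/\zeta$.** Here $\zeta V\le1/64$. By Cauchy–Schwarz,
$$\mathbb P_\emptyset(z\in\mathcal N)\le\big(\mathbb P_{\{z\}}(z\in\mathcal N)\,\mathbb E_\emptyset f_z^{-1}\big)^{1/2}\le1/8.$$
Markov's inequality gives the claim. Only singletons were used.

**Case 2: $N>N_0/\zeta$.** Here $V\le3N^{4c_0}\le N^{1/6}$. Put $\beta=N^{-1/12}\le1/200$. Include each tape in $\mathcal A$ independently with probability $\epsilon=N^{-2/3}$, and let $\bar{\mathbb P}$ be the resulting joint law.

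The tapes and seed have density $\prod_z(1-\epsilon+\epsilon f_z)$ with respect to $\mathbb P_\emptyset$. Its second moment is at most $\exp(N\epsilon^2V)\le\exp(\beta^2)$. The two laws of the tapes and seed are therefore within total variation $\beta$.

Call $z$ *weak* if $f_z<N^{-1/4}$. Under $\mathbb P_\emptyset$, each tape is weak with probability at most $VN^{-1/4}\le\beta$. So at least $N/4$ tapes are weak with probability at most $4\beta$. Let $\mathcal E$ be the event that $\mathcal N$ contains at least $N/4$ tapes that are not weak. Then
$$\mathbb P_\emptyset(|\mathcal N|\ge N/2)\le\mathbb P_\emptyset(\mathcal E)+4\beta\le\bar{\mathbb P}(\mathcal E)+5\beta.$$

Given the tapes and seed, the events $z\in\mathcal A$ are independent with odds $\epsilon f_z/(1-\epsilon)$. On $\mathcal E$, the conditional probability that $\mathcal N\cap\mathcal A=\emptyset$ is at most $(1+N^{-11/12})^{-N/4}\le4\beta$. Also $\bar{\mathbb P}(|\mathcal A|>N/16)\le16\epsilon$. The hypothesis now gives $\bar{\mathbb P}(\mathcal E)\le\zeta+16\epsilon+4\beta$. The total is at most $\zeta+25\beta\le1/4$. ∎

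## D.2 Proof of Theorem 3(a)

Set
$$\lambda=\min\{1,c_0K\log(K/\zeta)/(2T)\},\qquad\Delta=\lambda^{1/q}/2,\qquad m=\lfloor2T/K\rfloor+1\le3T/K.$$
Give each action a tape that supplies its first $m$ observations. An action in $\mathcal A$ has law $P^-_\Delta$ until its tape is exhausted. In all other cases the law is $P^+_\Delta$. This defines an adaptive adversary. The seed supplies the learner's randomness and all observations not on tapes.

Let $\mathcal N$ be the $\lceil K/2\rceil$ least-played actions. Each is played at most $T/(\lfloor K/2\rfloor+1)\le\min\{T/2,2T/K\}$ times, so its tape is never exhausted.

Suppose $|\mathcal A|\le\max\{1,K/16\}$ and $\mathcal N\cap\mathcal A\ne\emptyset$. Then some action has mean $-\Delta$ in every round. The learner receives mean $-\Delta$ in at most $T/2$ rounds if $|\mathcal A|=1$, and in at most $m|\mathcal A|\le3T/16$ rounds otherwise. Hence $R_T\ge\Delta T$.

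If $\bar B<\Delta T$, Lemma 8 applies and contradicts the fact that $|\mathcal N|\ge K/2$ always. Thus $\bar B\ge\Delta T$, which proves (a).

When $\zeta\le1/K$, only singletons $\mathcal A=\{i\}$ are needed. Consider the oblivious adversary that gives action $i$ the law $P^-_\Delta$ throughout. Its run coincides with the one above until the tape is exhausted. So the event $i\in\mathcal N$ has the same probability and forces the same regret. ∎

## D.3 Proof of Theorem 3(b)

In the stochastic instance, action $1$ has loss $0$ and action $i\ge2$ has law $P^+_{\Delta_i}$. Put $t_0=\lfloor2\bar B/\Delta_2\rfloor+1$ and $t_j=3^jt_0$, so that $t_J\le T$. Window $j\in[J]$ is the interval $(t_{j-1},t_j]$.

**Step 1: One group of actions.** Fix $g\ge1$ with $2^g\le K$. Take one tape for each pair $(i,j)$ with $2^{g-1}<i\le2^g$ and $j\in[J]$. There are $N_g=2^{g-1}J$ tapes. Tape $(i,j)$ supplies the first
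$$m_i=\lceil c_0(2\Delta_i)^{-q}\log(N_g/\zeta)\rceil$$
observations of action $i$ in window $j$. If $(i,j)\in\mathcal A$, action $i$ has law $P^-_{\Delta_i}$ in that window until the tape is exhausted. All other laws are those of the stochastic instance.

Put $(i,j)$ in $\mathcal N_g$ if both of the following hold:

- action $i$ is played fewer than $m_i$ times in window $j$;
- $\sum_{t\le t_j}\Delta_{a_t}\le\bar B$.

Consider the adversary that follows this process until the end of the first window with a pair $(i,j)\in\mathcal N_g\cap\mathcal A$, and sets all later losses to zero. If such a pair exists, the total mean loss of action $i$ is at most
$$t_{j-1}\Delta_i-2t_{j-1}\Delta_i<-2\bar B.$$
The learner's total mean loss is at least $-\sum_{t\le t_j}\Delta_{a_t}\ge-\bar B$, so $R_T>\bar B$. Therefore $\mathbb P_{\mathcal A}(\mathcal N_g\cap\mathcal A\ne\emptyset)\le\zeta$. By Lemma 8, on the stochastic instance,
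$$\mathbb P(|\mathcal N_g|\ge N_g/2)\le1/4.\tag{12}$$

When $\zeta\le1/(KJ)$, only singletons $\{(i,j)\}$ are needed. As in Appendix D.2, an oblivious adversary then suffices. It uses $P^-_{\Delta_i}$ throughout window $j$ and zero losses afterwards.

**Step 2: Combining the groups.** Define
$$A_g=\tfrac12c_02^{-q}N_g\Delta_{2^g}^{1-q}\log(N_g/\zeta).$$
Suppose $R_T\le\bar B$ and $|\mathcal N_g|<N_g/2$. Then more than half of the tapes of group $g$ are exhausted, so this group contributes at least $A_g$ to the regret.

By (12) and Markov's inequality, with probability at least $5/8$, the groups with $|\mathcal N_g|\ge N_g/2$ carry at most two thirds of $\sum_gA_g$. Hence $R_T\ge\frac13\sum_gA_g$ with probability at least $5/8-\zeta>1/2$.

For $2^g\le i<2^{g+1}$ with $i\le K$, we have
$$\Delta_i^{1-q}\log(iJ/\zeta)\le2\Delta_{2^g}^{1-q}\log(N_g/\zeta).$$
There are at most $2N_g/J$ such indices. Summing over $g$ gives
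$$\frac13\sum_gA_g\ge\frac{c_0}{24}\,2^{-q}J\sum_{i=2}^K\Delta_i^{1-q}\log\frac{iJ}\zeta.\qquad∎$$

# E Auxiliary Lemmas

**Lemma 9.**

*(a) Let $Y_t$ be adapted and $g_t$ predictable, with $\mathbb E_te^{Y_t}\le e^{g_t}$. For $x>0$, with probability at least $1-e^{-x}$, we have $\sum_{\tau\le t}Y_\tau\le\sum_{\tau\le t}g_\tau+x$ for all $t$.*

*(b) If $B\le T$, then with probability at least $1-e^{-\Lambda_0}$, we have $\sum_{\tau\le t}(\mu_{\tau,a_\tau}-\mathbb E_\tau\mu_{\tau,a_\tau})\le2B$ for all $t\le T$.*

*(c) For fixed $\Delta\in[0,2]^K$, with probability at least $1-\zeta/4$, we have $\sum_{\tau\le t}\Delta_{a_\tau}\le2\sum_{\tau\le t}\mathbb E_\tau\Delta_{a_\tau}+2\log(4/\zeta)$ for all $t$.*

*Proof.* Part (a) is Ville's inequality for the nonnegative supermartingale $\exp(\sum_{\tau\le t}(Y_\tau-g_\tau))$.

For (b), Hoeffding's lemma and (a) give the bound $\sqrt{2T\Lambda_0}$. This is at most $2B$ because $\Lambda_0\le T$ and $q\ge2$.

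For (c), apply (a) using $\mathbb E_te^{\Delta_{a_t}/2}\le1+\frac{e-1}2\mathbb E_t\Delta_{a_t}\le\exp(\mathbb E_t\Delta_{a_t})$. ∎
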